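\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SE}{\mathrm{SE}}

\begin{document}

\title[The number of comonotonic shocks]{Sharp bounds on the number of comonotonic shocks for bivariate TP2 copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ko\v{s}ir, Lazi\'c and Omladi\v{c} obtain Marshall and reflected maxmin copulas from maxima involving one comonotonic or one countermonotonic pair of shocks. We determine what is gained by allowing more independent pairs. Suppose that a bivariate TP2 copula is twice continuously differentiable in the open square, with density dominated by a product of integrable functions. Then its uniform distance from the models with $n$ comonotonic pairs is $(J^2/4+o(1))n^{-2}$, where $J$ is the supremum of a weighted length over descending paths. No number of additional countermonotonic pairs improves the constant. We evaluate it for Clayton copulas with positive parameter. For an arbitrary bivariate TP2 copula, $n$ times the distance lies asymptotically between $\Lambda/4$ and $\Lambda/2$, where $\Lambda$ is the supremum of the masses of descending sets. Finally, for extreme-value copulas whose Pickands function has a continuous positive second derivative satisfying a growth condition, exponential shocks are asymptotically strictly worse than general ones.
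\end{abstract}

\maketitle

\section{Introduction}

A copula describes the dependence between two random variables, and a shock model explains that dependence by causes the variables share. The idea goes back to Marshall and Olkin \cite{MaOl}, whose shocks are exponential, and to Marshall \cite{Mars}, whose shocks are general. Genest, Mesfioui and Schulz \cite{GeMeSc} replaced the common shock by a comonotonic or countermonotonic pair. Ko\v{s}ir, Lazi\'c and Omladi\v{c} \cite{KoLaOm} have recently shown that, when shocks are combined by maxima, one comonotonic pair gives the Marshall copulas and one countermonotonic pair gives the reflected maxmin (RMM) copulas of \cite{KoOm}.

This point of view raises a question that does not arise in Marshall's model. Several common shocks can be merged into one, namely their maximum, but several comonotonic pairs in general cannot. How close can we get to a given copula with $n$ independent pairs?

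The resulting copulas are products of the kind introduced by Liebscher \cite{Lieb}. With comonotonic pairs only, they are totally positive of order two (TP2). In two dimensions this property is equivalent to max-infinite divisibility \cite{BaRe,Joe}. The closest earlier work concerns exponential comonotonic shocks, studied by Mai and Scherer \cite{MaSc} and by Arbel, Crispino and Girard \cite{ArCrGi}. These give the extreme-value copulas with piecewise linear Pickands functions, which are dense among extreme-value copulas (cf.\ also \cite{FoMeNo}). In that case the question reduces to weighted approximation of a function of one variable by broken lines, where the order $n^{-2}$ is classical \cite{McCl}. A general pair of shocks has two arbitrary monotone functions as parameters, and we know of no earlier sharp bound in this setting.

Our main goal is to find the exact asymptotic error. Denote by $d_n(C)$ the uniform distance from a bivariate TP2 copula $C$ to the models with $n$ comonotonic pairs. Suppose that $C$ is twice continuously differentiable in the open square and that its density is at most $a(u)a(v)$ for some integrable $a$. Theorem \ref{thm:main} states that
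\[
 \lim_{n\to\infty}n^2d_n(C)=\frac14\left(\sup_\gamma\int_\gamma
 \sqrt{C\,\frac{\partial^2\log C}{\partial u\,\partial v}\,|du\,dv|}\right)^2,
\]
where $\gamma$ runs over descending paths. The limit is the same if any number of countermonotonic pairs may be added free of charge. Functionals of this form govern longest monotone subsequences of random samples, as shown by Deuschel and Zeitouni \cite{DeZe}. Our construction uses the inequality form of the corresponding Hamilton--Jacobi equation, which Calder, Esedo\=glu and Hero \cite{CaEsHe} studied in connection with nondominated sorting.

We have two further goals. One is to treat TP2 copulas without any smoothness. We show that $d_n(C)\leqslant 1/(2n)$, and that the order is exactly $1/n$ if and only if $C$ puts mass on a descending set. The other is to compare exponential and general shocks. For extreme-value copulas one might expect exponential shocks to be the best choice. Under smoothness, positivity and growth conditions on the second derivative of the Pickands function, we prove that they are never asymptotically optimal, and that the factor lost can be arbitrarily large.

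Section \ref{sec:prel} fixes the models and the notation, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:tp2} constructs shocks for an arbitrary TP2 copula. Section \ref{sec:reg} contains the main theorem and examples, and Section \ref{sec:exp} deals with exponential shocks.

\section{Preliminaries on shock model copulas and TP2 copulas}\label{sec:prel}

We write $\II=[0,1]$ and $\Omega=(0,1)^2$, and denote planar Lebesgue measure by $\lambda$. As usual, $M(u,v)=\min\{u,v\}$ and $W(u,v)=\max\{0,u+v-1\}$.

Let the variables $X$, $Y$ and the pairs $(Z_1^k,Z_2^k)$, $k=1,\dots,m$, be mutually independent. Suppose that the first $n$ pairs are comonotonic and the others countermonotonic. The joint distribution function of
\[
 U=\max\{X,Z_1^1,\dots,Z_1^m\},\qquad V=\max\{Y,Z_2^1,\dots,Z_2^m\}
\]
is
\begin{equation}\label{eq:model}
 D(u,v)=F(u)G(v)\prod_{k=1}^nM(F_k(u),G_k(v))\prod_{k=n+1}^mW(F_k(u),G_k(v)),
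\end{equation}
where $F,G,F_k,G_k$ are the distribution functions of $X,Y,Z_1^k,Z_2^k$. If $U$ and $V$ have continuous distribution functions, we may apply these to all the shocks. So the copula of $(U,V)$ is itself of the form \eqref{eq:model}, with shocks valued in $\II$.

Let $\mathcal M_n$ be the set of copulas \eqref{eq:model} with $m=n$, and let $\mathcal S_n$ be the set of those with arbitrary $m\geqslant n$. Thus $\mathcal M_1$ consists of the Marshall copulas and $\mathcal S_0$ contains the RMM copulas \cite{KoLaOm}. We study
\[
 d_n(C)=\inf_{D\in\mathcal M_n}\|C-D\|_\infty,\qquad
 d_n^*(C)=\inf_{D\in\mathcal S_n}\|C-D\|_\infty .
\]
Clearly $d_n^*(C)\leqslant d_n(C)$.

For a rectangle $R=[u_1,u_2]\times[v_1,v_2]$ and a function $H$ we abbreviate $H_{ij}=H(u_i,v_j)$. The $H$-volume of $R$ is $V_H(R)=H_{11}+H_{22}-H_{12}-H_{21}$. For a copula $C$, the symbol $V_C$ also denotes the corresponding probability measure. We will often use the identity
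\begin{equation}\label{eq:det}
 C_{11}C_{22}-C_{12}C_{21}=C_{11}V_C(R)-(C_{21}-C_{11})(C_{12}-C_{11}).
\end{equation}
The last product lies between $0$ and $\lambda(R)$. The copula $C$ is \emph{TP2} if \eqref{eq:det} is nonnegative for every $R$. Taking $u_2=v_2=1$ shows that then $C(u,v)\geqslant uv$.

Call a Borel measure on $\Omega$ \emph{admissible} if both its margins are dominated by $dt/t$. Such a measure vanishes on horizontal and vertical lines. Part (a) below is the exponent measure representation of Balkema and Resnick \cite{BaRe}, written for copulas.

\begin{lemma}\label{le:exp}
\begin{enumerate}[(a)]
\item TP2 copulas $C$ correspond bijectively to admissible measures $\mu=\mu_C$ through
\begin{equation}\label{eq:exp}
 C(u,v)=uv\exp\mu\big((u,1)\times(v,1)\big),\qquad (u,v)\in\Omega.
\end{equation}
\item If $C$ is TP2 and $z\in\Omega$ is the upper left corner of a rectangle $R\subseteq\II^2$, then
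\[
 C(z)\big(e^{\mu_C(R)}-1\big)\leqslant V_C(R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $C$ is TP2, then $\log C$ is continuous and 2-increasing on $(0,1]^2$. Its volumes define a measure $\mu$, which is the only one satisfying \eqref{eq:exp}. For every $v>0$,
\[
 \mu\big((u_1,u_2)\times(v,1)\big)=\log\frac{u_2\,C(u_1,v)}{u_1\,C(u_2,v)}\leqslant\log\frac{u_2}{u_1}.
\]
The same holds in the other variable, so $\mu$ is admissible.

Conversely, let $\mu$ be admissible, and put $\alpha(u)=\mu((u,1)\times(0,1))$ and $\beta(v)=\mu((0,1)\times(v,1))$. The coordinatewise supremum of a Poisson process with intensity $\mu$ has distribution function
\[
 \exp\big(-\alpha(u)-\beta(v)+\mu((u,1)\times(v,1))\big).
\]
By admissibility, $ue^{\alpha(u)}$ and $ve^{\beta(v)}$ are distribution functions too. The product of the three is \eqref{eq:exp}. It is a distribution function, has uniform margins, and is TP2.

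(b) If $v_1>0$, the left side equals $(C_{11}C_{22}-C_{12}C_{21})/C_{21}$, which is at most $V_C(R)$ by \eqref{eq:det}. The case $v_1=0$ follows by taking limits.
\end{proof}

A set is \emph{descending} if $(u-u')(v-v')\leqslant0$ for any two of its points. We put
\[
 \Lambda(C)=\sup\{V_C(\Gamma):\ \Gamma\subseteq\II^2\text{ is compact and descending}\}.
\]
A \emph{descending path} is a piecewise continuously differentiable map $\gamma=(u,v)$ on a compact interval with $\dot u\geqslant0\geqslant\dot v$. If a TP2 copula $C$ is twice continuously differentiable on $\Omega$, with density $c$, we define
\[
 w=C\,\partial_u\partial_v\log C=c-\frac{\partial_uC\,\partial_vC}{C},\qquad
 L(\gamma)=\int\sqrt{w(\gamma)\,|\dot u\dot v|},
\]
and we let $J(C)$ be the supremum of $L(\gamma)$ over descending paths in $\Omega$. Note that $0\leqslant w\leqslant c$ and that $\mu_C$ has density $w/C$.

We call such a copula \emph{regular} if in addition $c(u,v)\leqslant a(u)a(v)$ on $\Omega$ for some integrable function $a\geqslant0$ on $(0,1)$. Then $J(C)\leqslant\int_0^1a<\infty$ by the Cauchy--Schwarz inequality. Regularity allows unbounded densities and tail dependence, as the examples will show.

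\section{Lower bounds for shock model copulas}\label{sec:lower}

A sequence of rectangles in $\Omega$ is a \emph{staircase} if the lower right corner of each lies weakly above and to the left of the upper left corner of the next. For a TP2 copula $C$ and a rectangle $R\subset\Omega$ let
\[
 \delta(R)=\frac{C_{11}C_{22}-C_{12}C_{21}}{C_{11}+C_{12}+C_{21}+C_{22}}.
\]

\begin{lemma}\label{le:stair}
For every staircase $R_0,\dots,R_n$ we have $d_n^*(C)\geqslant\min_i\delta(R_i)$.
\end{lemma}

\begin{proof}
Let $D\in\mathcal S_n$. Say that a factor $H$ in \eqref{eq:model} is \emph{active} on a rectangle if $H_{11}H_{22}>H_{12}H_{21}$. The factor $F(u)G(v)$ is never active. Neither is $H=W(F_k,G_k)$, since either $H_{11}=0$ or
\[
 H_{11}H_{22}-H_{12}H_{21}=-(F_k(u_2)-F_k(u_1))(G_k(v_2)-G_k(v_1)).
\]
If $M(F_k,G_k)$ is active on $R$, then $F_k(u)-G_k(v)$ is negative at the upper left corner of $R$ and positive at the lower right one. Otherwise the factor would depend on one variable only on $R$. Since $F_k(u)-G_k(v)$ is nondecreasing along the staircase, this happens for at most one $R_i$.

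Hence on some $R_i$ no factor is active, and there $D_{11}D_{22}\leqslant D_{12}D_{21}$. Suppose that $\eps=\|C-D\|_\infty<\delta(R_i)$. Then $\eps<C_{11}\leqslant C_{22}$, and so
\[
 (C_{11}-\eps)(C_{22}-\eps)\leqslant(C_{12}+\eps)(C_{21}+\eps).
\]
This says that $\delta(R_i)\leqslant\eps$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $C$ be a TP2 copula.
\begin{enumerate}[(a)]
\item We have $\liminf n\,d_n^*(C)\geqslant\Lambda(C)/4$.
\item If $C$ is twice continuously differentiable on $\Omega$, then $\liminf n^2d_n^*(C)\geqslant J(C)^2/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The boundary of $\II^2$ has no mass, so it suffices to consider a compact descending set $\Gamma\subset\Omega$ with $p=V_C(\Gamma)>0$. Order $\Gamma$ by the value of $u-v$. Since $V_C$ has no atoms, we can cut $\Gamma$ into $N$ consecutive pieces of mass $p/N$. Their bounding rectangles form a staircase whose semiperimeters sum to at most $2$.

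Discard the at most $2N^{2/3}$ rectangles with semiperimeter greater than $N^{-2/3}$. The others have area at most $N^{-4/3}$ and lie in a fixed compact subset of $\Omega$. For large $N$, \eqref{eq:det} gives for each of them
\[
 \delta(R)\geqslant\frac{C_{11}\,p/N-N^{-4/3}}{4C_{22}}=(1-o(1))\frac{p}{4N},
\]
uniformly in $R$. Choose $N=(1+o(1))n$ so that at least $n+1$ rectangles remain, and apply Lemma \ref{le:stair}.

(b) By \eqref{eq:det}, as the diameter of $R$ tends to zero,
\begin{equation}\label{eq:local}
 \delta(R)=\tfrac14\big(w(z)+o(1)\big)\lambda(R)\qquad\text{for } z\in R,
\end{equation}
uniformly on compact subsets of $\Omega$. Take a descending path $\gamma$ in $\Omega$ and a number $0<\eta<L(\gamma)$. Cut $\gamma$ into finitely many arcs with bounding rectangles $P_i$, and put
\[
 l_i=\sqrt{\lambda(P_i)\min\nolimits_{P_i}w},\qquad l=\sum_il_i.
\]
By the Cauchy--Schwarz inequality, the integral of $\sqrt{|\dot u\dot v|}$ over the $i$th arc is at most $\sqrt{\lambda(P_i)}$, and $\sum_i\sqrt{\lambda(P_i)}\leqslant1$. As $\sqrt w$ is continuous, we can fix arcs so short that $l\geqslant L(\gamma)-\eta$.

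Whenever $l_i>0$, cut the descending diagonal of $P_i$ into $n_i=\lceil(n+1)l_i/l\rceil$ equal segments. The bounding rectangles of all these segments form a staircase with at least $n+1$ members. By \eqref{eq:local}, those inside $P_i$ satisfy
\[
 \delta(R)\geqslant(1-o(1))\frac{l_i^2}{4n_i^2}=(1-o(1))\frac{l^2}{4n^2}.
\]
Apply Lemma \ref{le:stair}, let $\eta\to0$, and take the supremum over $\gamma$.
\end{proof}

\section{Shock model for TP2 copulas}\label{sec:tp2}

To construct shocks we cut $\mu_C$ into $n$ parts and replace each part by the comonotonic measure with the same margins. The check-min approximation (see \cite{MiTa}) does this to the measure $V_C$ on the cells of a grid. Applied to $\mu_C$, the operation produces independent shocks.

For $z=(u,v)$ we write
\begin{align*}
 \NW(z)&=\{(u',v'):u'<u,\ v'>v\},\\
 \SE(z)&=\{(u',v'):u'>u,\ v'<v\}.
\end{align*}

\begin{proposition}\label{pr:rearr}
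Let $C$ be a TP2 copula, $\mu=\mu_C$, and let $E_1,\dots,E_n$ be a Borel partition of $\Omega$. There is $D\in\mathcal M_n$ such that for all $z\in\Omega$
\begin{equation}\label{eq:rearr}
 D(z)=C(z)\exp\sum_{k=1}^n\min\big\{\mu(E_k\cap\NW(z)),\ \mu(E_k\cap\SE(z))\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\alpha_k(u)=\mu(E_k\cap\{u'>u\})$ and $\beta_k(v)=\mu(E_k\cap\{v'>v\})$. On $(0,1]$ define
\[
 F_k=e^{-\alpha_k},\quad G_k=e^{-\beta_k},\quad
 F(u)=ue^{\sum_k\alpha_k(u)},\quad G(v)=ve^{\sum_k\beta_k(v)},
\]
and extend these functions to $0$ by continuity. They are distribution functions because $\mu$ is admissible. Formula \eqref{eq:model} with $m=n$ gives
\[
 D(u,v)=uv\exp\sum_k\min\{\alpha_k(u),\beta_k(v)\},
\]
which has uniform margins. Subtracting $\mu(E_k\cap\{u'>u,\,v'>v\})$ from $\alpha_k(u)$ and from $\beta_k(v)$ leaves $\mu(E_k\cap\SE(z))$ and $\mu(E_k\cap\NW(z))$ respectively. Now \eqref{eq:rearr} follows from \eqref{eq:exp}.
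\end{proof}

The error in \eqref{eq:rearr} is one-sided. We will gain a factor of two by lowering $C$ slightly before applying the construction.

\begin{lemma}\label{le:centre}
Let $C$ be a TP2 copula. Let $O\subseteq\Omega$ be open, and suppose that on each compact subset of $O$ the measure $\mu_C$ dominates a positive multiple of $\lambda$. Let $Q\subset O$ be compact and $0<\eta<1$. Then there are a constant $K$ and, for all small $\eps>0$, TP2 copulas $C^\eps$ such that
\begin{enumerate}[(a)]
\item $0\leqslant C-C^\eps\leqslant\eps$ everywhere, and $C-C^\eps\geqslant(1-\eta)\eps$ on $Q$;
\item $\mu_{C^\eps}\leqslant\mu_C+K\eps\lambda$ and $V_{C^\eps}\leqslant V_C+K\eps\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function $\psi\geqslant0$ with compact support in $O$ such that $C\psi\leqslant1$ everywhere and $C\psi\geqslant1-\eta/2$ on $Q$. For small $\eps$ the measure $\mu_C-\eps(\partial_u\partial_v\psi)\lambda$ is nonnegative. It has the same margins as $\mu_C$, so it is admissible. By Lemma \ref{le:exp} it belongs to the TP2 copula $C^\eps=Cg$, where $g=e^{-\eps\psi}$. This gives (a) for small $\eps$, and the first part of (b).

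For the second part, note that for every rectangle
\begin{align*}
 V_{Cg}(R)={}&g_{22}V_C(R)+C_{11}V_g(R)\\
 &+(g_{22}-g_{21})(C_{21}-C_{11})+(g_{22}-g_{12})(C_{12}-C_{11}).
\end{align*}
Here $g_{22}\leqslant1$. The last three terms are $O(\eps)\lambda(R)$, because $C$ is Lipschitz and the first and second derivatives of $g$ are $O(\eps)$.
\end{proof}

\begin{theorem}\label{thm:first}
Every TP2 copula $C$ satisfies $d_n(C)\leqslant1/(2n)$ for $n\geqslant1$, and
\[
 \frac{\Lambda(C)}4\leqslant\liminf_{n\to\infty} n\,d_n^*(C)
 \leqslant\limsup_{n\to\infty} n\,d_n(C)\leqslant\frac{\Lambda(C)}2 .
\]
If $\mu_C$ dominates a positive multiple of $\lambda$ on each compact subset of $\Omega$, then both $n\,d_n(C)$ and $n\,d_n^*(C)$ tend to $\Lambda(C)/4$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}(a). Call a family of rectangles a \emph{chain} if, of any two members, one lies entirely weakly below and to the left of the other. Suppose that $\II^2$ is tiled by finitely many nondegenerate rectangles, grouped into at most $n$ chains. Apply Proposition \ref{pr:rearr} to the unions of these chains, assigning common edges arbitrarily.

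If a chain meets both $\NW(z)$ and $\SE(z)$, it does so in a single rectangle, which then has $z$ in its interior. Hence $D=C$ on the edges of all tiles. A point $z$ of a tile $R$ cuts it into four rectangles. If $R'$ is the upper left or the lower right one, then $D(z)-C(z)=V_C(R')-V_D(R')\leqslant V_C(R')$. Therefore
\begin{equation}\label{eq:tile}
 0\leqslant D-C\leqslant\tfrac12V_C(R)\qquad\text{on each tile } R.
\end{equation}
Taking $n$ vertical strips of equal width gives $d_n(C)\leqslant1/(2n)$.

Next fix $m\geqslant3$ and divide $\II^2$ into $m^2$ equal square cells. Say that cell $(i,j)$ precedes cell $(i',j')$ if $i<i'$ and $j<j'$. An antichain of cells has at most $2m-1$ members, since the values $i-j$ are distinct, and their centres form a descending set. Let $\Lambda_m$ be the largest $V_C$-mass of the union of an antichain. Then
\begin{equation}\label{eq:Lm}
 \limsup_{m\to\infty}\Lambda_m\leqslant\Lambda(C).
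\end{equation}
Indeed, along a subsequence realizing the upper limit, the sets of centres of optimal antichains converge in the Hausdorff metric to a compact descending set. Every neighbourhood of this set eventually contains the corresponding cells.

For $n>2m$ put $\tau=(\Lambda_m+5/m)/(n-2m)$. Let $C'$ be any TP2 copula with $V_{C'}\leqslant V_C+\lambda/m$, and let $Q=[1/m,1-1/m]^2$. Cut each cell $P\subseteq Q$ into $\lfloor V_{C'}(P)/\tau\rfloor+1$ vertical strips of equal $V_{C'}$-mass, and each remaining cell into $\lfloor 2V_{C'}(P)/\tau\rfloor+1$ such strips. Say that one strip precedes another if its cell does.

The cells along the boundary have total mass at most $4/m$. So an antichain of strips has at most
\[
 \frac{\Lambda_m+1/m+4/m}{\tau}+2m=n
\]
members. By Dilworth's theorem \cite{Dilw}, a finite partially ordered set with no antichain of more than $n$ elements can be partitioned into at most $n$ chains. Thus \eqref{eq:tile}, applied to $C'$, yields $D\in\mathcal M_n$ with
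\[
 0\leqslant D-C'\leqslant\tau/2\ \text{ on }Q,\qquad
 0\leqslant D-C'\leqslant\tau/4\ \text{ outside }Q.
\]
The choice $C'=C$ gives $d_n(C)\leqslant\tau/2$. Under the additional assumption, for large $n$ we may take $C'=C^\eps$ from Lemma \ref{le:centre}, with $O=\Omega$, $\eta=1/m$ and $\eps=\tau/4$. This gives $d_n(C)\leqslant(1+1/m)\tau/4$. In both cases let $n\to\infty$, then let $m\to\infty$ and use \eqref{eq:Lm}.
\end{proof}

\begin{example}
The order $1/n$ is attained. The function
\[
 C(u,v)=uv\exp\left(\tfrac12\max\{0,1-u-v\}+\tfrac12(1-u)(1-v)\right)
\]
is a TP2 copula, and both $n\,d_n(C)$ and $n\,d_n^*(C)$ tend to
\[
 \frac18\int_0^1u(1-u)e^{u(1-u)/2}\,du .
\]
\end{example}

\begin{proof}
This is \eqref{eq:exp} for the average of $\lambda$ and the uniform distribution on the antidiagonal, which is admissible. The conditional distribution function $\partial_uC(u,\cdot)$ jumps by $C(u,1-u)/2$ at $v=1-u$. Off the antidiagonal $V_C$ is absolutely continuous, and compact descending sets are $\lambda$-null. So $\Lambda(C)=\frac12\int_0^1C(u,1-u)\,du$, and Theorem \ref{thm:first} applies.
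\end{proof}

\section{Shock model for regular TP2 copulas}\label{sec:reg}

For regular copulas $\Lambda(C)=0$, and we need a better partition. Its parts will be bands between level curves of a function dual to the variational problem defining $J(C)$. Subscripts $u$ and $v$ denote partial derivatives.

\begin{lemma}\label{le:dual}
Let $C$ be a regular TP2 copula, $Q_0\subset\Omega$ a compact square, and $\eta>0$. There is a smooth function $T$ on $\mathbb R^2$, with oscillation at most $J(C)+2\eta$ on $\II^2$, such that
\[
 T_u\geqslant\eta\ \text{ and }\ T_v\leqslant-\eta\ \text{ everywhere},\qquad
 4T_u|T_v|\geqslant w\ \text{ on }Q_0.
\]
\end{lemma}

\begin{proof}
Choose a continuous function $f\geqslant0$ on $\mathbb R^2$, supported in a compact square inside $\Omega$, with $f\leqslant\sqrt w$ on $\Omega$ and $f=\sqrt w$ on $Q_0$. Let $T_0(z)$ be the supremum of $\int f(\gamma)\sqrt{|\dot u\dot v|}$ over all descending paths in the plane ending at $z$. A descending path meets a square in a subpath, so $0\leqslant T_0\leqslant J(C)$. Translating paths shows that $T_0$ is a supremum of continuous functions, hence measurable.

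By appending a segment to a path we get, for $s,t\geqslant0$ and $r>0$,
\[
 T_0\big(z+r(s,-t)\big)-T_0(z)\geqslant\sqrt{st}\int_0^rf\big(z+q(s,-t)\big)\,dq.
\]
Take a smooth compactly supported probability density $\phi$ with $f*\phi\geqslant f-\eta$, and put $T=T_0*\phi+\eta(u-v)$. The bound on the oscillation is clear. Convolve the last inequality with $\phi$, divide by $r$, and let $r\to0$ to obtain
\[
 sT_u-tT_v\geqslant\sqrt{st}\,(f*\phi)+\eta(s+t)\geqslant\sqrt{st}\,f.
\]
The first inequality with $t=0$ or $s=0$ gives $T_u\geqslant\eta$ and $T_v\leqslant-\eta$. The choice $s=|T_v|$, $t=T_u$ then gives $4T_u|T_v|\geqslant f^2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every regular TP2 copula $C$,
\[
 \lim_{n\to\infty}n^2d_n(C)=\lim_{n\to\infty}n^2d_n^*(C)=\frac{J(C)^2}{4}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lower}(b) it remains to bound $d_n(C)$ from above. Fix $0<\eta<1$. We may assume that the function $a$ in the definition of regularity satisfies $a\geqslant1$.

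\emph{Step 1: the boundary layer.} Put $\eta'=\eta/(2\int_0^1a)$. For $I=[\sigma,1-\sigma]$ define
\[
 B(t)=\int_0^ta(s)\Big(\eta'+\frac8{\eta'}\mathbf 1_{\{s\notin I\}}\Big)\,ds,
\]
and fix $\sigma>0$ so small that $B(1)\leqslant\eta$. Almost everywhere outside $I^2$ we have
\begin{equation}\label{eq:layer}
 B'(u)B'(v)\geqslant8a(u)a(v)\geqslant8\max\{1,c(u,v)\}.
\end{equation}

\emph{Step 2: the shocks.} Let $Q_0=[\sigma/2,1-\sigma/2]^2$, take $T$ from Lemma \ref{le:dual}, and set
\[
 S(u,v)=T(u,v)+B(u)-B(v),\qquad h=\frac{J(C)+4\eta}{n},\qquad \eps=\frac{h^2}4.
\]
The range of $S$ on $\Omega$ lies in an interval of length $nh$. Partition it into $n$ intervals of length $h$, and let $E_1,\dots,E_n$ be their preimages in $\Omega$. For large $n$, Lemma \ref{le:centre} with
\[
 O=\{w>0\},\qquad Q=\{z\in Q_0:w(z)\geqslant\eta^2\}
\]
gives a copula $C^\eps$. Apply Proposition \ref{pr:rearr} to $C^\eps$ and the sets $E_k$. We obtain $D\in\mathcal M_n$ with
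\begin{equation}\label{eq:below}
 D\geqslant C^\eps\geqslant C-\eps.
\end{equation}

Let $z=(u,v)\in E_k$. Since $S<S(z)$ on $\NW(z)\cap\Omega$ and $S>S(z)$ on $\SE(z)\cap\Omega$, only the $k$th term in \eqref{eq:rearr} can be nonzero. Let $h_1$ and $h_2$ be the distances from $S(z)$ to the left and right ends of its interval, so that $h_1+h_2=h$. For $z'=(u',v')\in E_k\cap\SE(z)$ we have
\begin{equation}\label{eq:three}
 \big(T(z')-T(z)\big)+\big(B(u')-B(u)\big)+\big(B(v)-B(v')\big)\leqslant h_2,
\end{equation}
and all three summands are nonnegative. In particular $|u'-u|+|v'-v|\leqslant h/\eta$. The same holds on $E_k\cap\NW(z)$, with $z$ and $z'$ interchanged and $h_1$ in place of $h_2$.

\emph{Step 3: the error on $Q_0$.} All estimates in this step are uniform in $z\in Q_0$. By \eqref{eq:three} and Taylor's formula, $E_k\cap\SE(z)$ lies in the triangle
\[
 \{z+(s,-t):\ s,t\geqslant0,\ \ T_u(z)s+|T_v(z)|t\leqslant h_2+O(h^2)\}.
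\]
Its area is $h_2^2/(2T_u(z)|T_v(z)|)+O(h^3)$, and the density of $\mu_{C^\eps}$ on it is at most $w(z)/C(z)+o(1)$. The corresponding statement holds for $E_k\cap\NW(z)$ and $h_1$. As $\min\{h_1,h_2\}\leqslant h/2$ and $C^\eps\leqslant C$, formula \eqref{eq:rearr} gives
\[
 D(z)-C^\eps(z)\leqslant\frac{w(z)\,h^2}{8T_u(z)|T_v(z)|}+o(h^2).
\]
On $Q$ the right side is at most $2\eps+o(\eps)$ by Lemma \ref{le:dual}, while $C-C^\eps\geqslant(1-\eta)\eps$. On $Q_0\setminus Q$ we have $w<\eta^2\leqslant T_u|T_v|$, so the right side is at most $\eps/2+o(\eps)$. Hence
\[
 D-C\leqslant(1+\eta+o(1))\eps\qquad\text{on }Q_0.
\]

\emph{Step 4: the error outside $Q_0$.} Let $z\notin Q_0$, and let $R$ be the smallest closed rectangle containing $z$ and $E_k\cap\SE(z)$. Its upper left corner is $z$ and its sides are at most $h/\eta$, so it misses $I^2$ once $h/\eta<\sigma/2$. By \eqref{eq:three}, the increment of $B$ along either side is at most $h$. Integrating \eqref{eq:layer} over $R$ shows that $V_C(R)$ and $\lambda(R)$ are at most $h^2/8$. By \eqref{eq:rearr} and Lemmas \ref{le:exp}(b) and \ref{le:centre}(b), for large $n$,
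\begin{align*}
 D(z)-C(z)&\leqslant C^\eps(z)\big(e^{\mu_{C^\eps}(R)}-1\big)\\
 &\leqslant V_{C^\eps}(R)\leqslant(1+K\eps)\frac{h^2}8\leqslant\eps.
\end{align*}

Together with \eqref{eq:below}, Steps 3 and 4 give
\[
 \limsup_{n\to\infty}n^2d_n(C)\leqslant\tfrac14(1+\eta)(J(C)+4\eta)^2.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

If $C$ is regular and is not the independence copula, then $J(C)>0$. The least number of comonotonic pairs needed for accuracy $\eps$ is then asymptotic to $J(C)/(2\sqrt\eps)$, with or without countermonotonic pairs.

\begin{example}[Clayton copulas]
For $C(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ with $\theta>0$, both $n^2d_n(C)$ and $n^2d_n^*(C)$ tend to
\[
 \theta\kappa^{2+1/\theta},\qquad\text{where}\quad
 \kappa=\sqrt\pi\;\Gamma\Big(\frac{\theta+1}{2\theta+1}\Big)\Big/\,\Gamma\Big(\frac1{4\theta+2}\Big).
\]
For $\theta=1$ the limit is approximately $0.0802$.
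\end{example}

\begin{proof}
Put $p=2+1/\theta$, $x=u^{-\theta}-1$, $y=v^{-\theta}-1$, $r=1+x+y$ and $s=y-x$. In the coordinates $(x,y)$ the density of $V_C$ is a multiple of $r^{-p}\leqslant(1+x)^{-p/2}(1+y)^{-p/2}$, and $p>2$. Moreover,
\[
 w\,|du\,dv|=\theta^{-1}r^{-p}\,|dx\,dy|.
\]
So $C$ is TP2 and regular. The square $\Omega$ becomes $\{r-|s|>1\}$, descending paths satisfy $ds\geqslant|dr|$, and
\[
 \sqrt\theta\,L(\gamma)=\frac12\int_\gamma r^{-p/2}\sqrt{ds^2-dr^2}.
\]

For $q>-1$ we have
\[
 b(q):=1+\int_1^\infty\big(1-(1-t^{-p})^q\big)\,dt
 =\frac{\Gamma(1-1/p)\,\Gamma(1+q)}{\Gamma(1+q-1/p)}.
\]
For $q>0$ this reduces to the beta integral after integration by parts, and both sides are analytic in $q$. In particular $b(-1/2)=\kappa$ and $b(1/2)=(2\theta+1)\kappa$.

Let $r_0$ be the minimum of $r$ on $\gamma$, and put $g(r)=\sqrt{1-(r_0/r)^p}$. We use the inequality
\[
 \sqrt{1-g^2}\,\sqrt{ds^2-dr^2}\leqslant ds-g\,|dr|,
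\]
which is an equality when $|dr|=g\,ds$. If $r_1,r_2$ are the values of $r$ at the ends of $\gamma$, then
\[
 \int_\gamma ds\leqslant r_1+r_2-2,\qquad
 \int_\gamma g\,|dr|\geqslant\int_{r_0}^{r_1}g+\int_{r_0}^{r_2}g.
\]
Consequently
\begin{align*}
 \sqrt\theta\,L(\gamma)&\leqslant r_0^{-p/2}\Big(r_0-1+\int_{r_0}^\infty(1-g)\Big)\\
 &=r_0^{-p/2}\big((2\theta+1)\kappa r_0-1\big)\leqslant2\theta\kappa^{p/2},
\end{align*}
where the last maximum is attained at $r_0=1/\kappa$.

For this $r_0$ consider the curve $|s|=\int_{r_0}^rdt/g(t)$, $r\geqslant r_0$. It satisfies $|dr|=g\,ds$. As $r\to\infty$, the quantity $r-|s|$ decreases strictly to $r_0b(-1/2)=1$. So the curve lies in $\Omega$, and along its compact arcs all the estimates above become equalities in the limit. Hence $J(C)=2\sqrt\theta\,\kappa^{p/2}$, and Theorem \ref{thm:main} applies.
\end{proof}

The Eyraud--Farlie--Gumbel--Morgenstern (EFGM) copulas with negative parameter are given exactly by one countermonotonic pair \cite[Section 4]{KoLaOm}. Changing the sign of the parameter has a drastic effect.

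\begin{example}[EFGM copulas]
For $C(u,v)=uv+\theta uv(1-u)(1-v)$ with $0<\theta\leqslant1$,
\[
 \frac{\theta}{16(1+\theta)}\leqslant\lim_{n\to\infty}n^2d_n^*(C)\leqslant\frac\theta{16}.
\]
\end{example}

\begin{proof}
The density is bounded and $w=\theta uv/(1+\theta(1-u)(1-v))$, so $C$ is TP2 and regular. By the Cauchy--Schwarz inequality $\int_\gamma\sqrt{uv\,|du\,dv|}\leqslant1/2$, and arcs of $u^2+v^2=1$ approach this value. Thus $\theta/(4(1+\theta))\leqslant J(C)^2\leqslant\theta/4$.
\end{proof}

\begin{remark}
Reflections of copulas preserve uniform distance, so the results transfer to the other linkages considered in \cite{KoLaOm}. If both $U$ and $V$ are minima, as for survival RMM copulas, the hypotheses and constants refer to the survival copula of $C$. If $U$ is a maximum and $V$ a minimum, they refer to the copula $u-C(u,1-v)$, and comonotonic and countermonotonic pairs exchange roles.
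\end{remark}

\section{Exponential and general shocks}\label{sec:exp}

Let $\mathcal E_n\subseteq\mathcal M_n$ consist of the copulas for which $F,G,F_k,G_k$ are power functions with nonnegative exponents. Under the map $-\log$, these are the models in which exponential shocks are combined by minima. Denote by $d_n^{\exp}(C)$ the uniform distance from $C$ to $\mathcal E_n$.

Put $x=-\log u$, $y=-\log v$ and $t=y/(x+y)$. An extreme-value copula has the form $C=e^{-\ell}$, where $\ell=(x+y)A(t)$ and the Pickands function $A$ is convex with $\max\{t,1-t\}\leqslant A(t)\leqslant1$. Every $D\in\mathcal E_n$ has this form, and its Pickands function $A_D$ is piecewise linear with at most $n$ corners.

The following theorem applies, for instance, to all Gumbel--Hougaard copulas with parameter in $(1,\infty)$.

\begin{theorem}\label{thm:exp}
Let $C$ be an extreme-value copula such that $A''$ is continuous and positive on $(0,1)$ and $(t(1-t))^{3/2}A''(t)$ is bounded. Then $C$ is a regular TP2 copula and
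\[
 \liminf_{n\to\infty}\frac{d_n^{\exp}(C)}{d_n(C)}>1.
\]
This lower limit is unbounded as $C$ ranges over such copulas.
\end{theorem}

\begin{proof}
We have $0\leqslant\ell_x,\ell_y\leqslant1$, $\ell\geqslant\max\{x,y\}$, and
\[
 -\ell_{xy}=\frac{t(1-t)A''(t)}{x+y}=\frac{(t(1-t))^{3/2}A''(t)}{\sqrt{xy}}.
\]
Also $c=e^{-\ell}(\ell_x\ell_y-\ell_{xy})/(uv)$ and $w=-e^{-\ell}\ell_{xy}/(uv)>0$. So $C$ is TP2 and regular, with $a(u)$ a multiple of $u^{-1/2}(1+|\log u|^{-1/2})$, and $J(C)>0$.

Let $\nu$ be the measure $\sqrt{A''/A}\,dt$ on $(0,1)$ and let $\Theta$ be its total mass. It is finite because $A\geqslant1/2$ and $\int_0^1A''\leqslant2$.

We first bound $d_n^{\exp}$ by the usual argument for broken lines (cf.\ \cite{McCl}). Cut a compact interval $I\subset(0,1)$ into $n+1$ intervals of equal $\nu$-mass. For $D\in\mathcal E_n$, the function $A_D$ is affine on one of them, of length $h$ say. The second difference of $A-A_D$ at its ends and midpoint equals $A''(t_0)h^2/4$ for some $t_0$ in that interval. So at one of these three points
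\[
 \frac{|A-A_D|}{A}\geqslant(1-o(1))\frac{\nu(I)^2}{16n^2},
\]
uniformly in $D$. At the point $(u,v)$ with this value of $t$ and with $\ell=1$, we have $|C-D|=|e^{-1}-e^{-A_D/A}|$. Let $n\to\infty$ and then let $I$ increase to $(0,1)$. We get $\liminf n^2d_n^{\exp}(C)\geqslant\Theta^2/(16e)$, so Theorem \ref{thm:main} gives
\begin{equation}\label{eq:ratio}
 \liminf_{n\to\infty}\frac{d_n^{\exp}(C)}{d_n(C)}\geqslant\frac{\Theta^2}{4e\,J(C)^2}.
\end{equation}

Next we show that $J(C)<\Theta/(2\sqrt e)$. Put $\xi=\log(y/x)=\log(t/(1-t))$ and $\zeta=\log(xy)$. Along a descending path $x$ is nonincreasing and $y$ is nondecreasing. So the path lies on the graph of a 1-Lipschitz function $\zeta(\xi)$, which we extend to all of $\mathbb R$. Since $|dx\,dy|=\frac14xy\,(d\xi^2-d\zeta^2)$ and $\ell e^{-\ell}\leqslant1/e$,
\[
 L(\gamma)\leqslant\frac12\int_0^1\sqrt{\ell e^{-\ell}\,\big(1-\zeta'(\xi)^2\big)}\;\nu(dt)\leqslant\frac{\Theta}{2\sqrt e}.
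\]
Suppose that a sequence of paths approaches this bound. As $\nu$ has a positive density, along a subsequence $\ell\to1$ and $\zeta'\to0$ almost everywhere. By bounded convergence, the increment of $\zeta$ between any two fixed values of $\xi$ tends to zero. But $e^\zeta=\ell^2\,t(1-t)/A(t)^2$, so $t(1-t)/A(t)^2$ is almost everywhere constant. This is impossible, since that function is continuous and positive on $(0,1)$ and tends to $0$ at the ends. Hence the right side of \eqref{eq:ratio} exceeds $1$.

For the last assertion, note that along a descending path
\[
 e^{-\ell}|dx|\leqslant du,\qquad dy\leqslant y\,d\xi=\frac{x+y}{1-t}\,dt.
\]
Thus $w\,|du\,dv|\leqslant tA''(t)\,dt\,du$, and the Cauchy--Schwarz inequality gives $J(C)^2\leqslant\int_0^1tA''(t)\,dt$. For $\eta>0$ define $A$ by
\[
 A''(t)=\frac{\eta}{(t+\eta)^2},\qquad A(0)=A(1)=1.
\]
Since $\int_0^1A''<1$, we have $|A'|<1$. So $A$ is a Pickands function, and it satisfies the hypotheses. For this function
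\[
 \Theta\geqslant\sqrt\eta\,\log(1+1/\eta),\qquad J(C)^2\leqslant\eta\log(1+1/\eta).
\]
The right side of \eqref{eq:ratio} is therefore at least $\log(1+1/\eta)/(4e)$, which tends to infinity as $\eta\to0$.
\end{proof}

\end{document}
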